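\documentclass{article}
\usepackage[numbers,compress]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}

\title{Why are exact generative models aligned with the data manifold?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Errors in a dynamical generative model often slide its samples along the
data manifold. Chandramoorthy and de Clercq explain this by
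\emph{alignment}: on the boundary of the support, the leading Lyapunov
vectors are orthogonal to the target score. Their main theorem derives
alignment for an exact, compressive model from three conditions on its
drift. We give a short proof that uses exactness alone. A sample that is the
point of the support nearest to an outside point minimizes a distance, and
the first-order condition for this minimum is alignment. The score is in
general not a finite vector on the boundary, so the statement needs an
interpretation. We use the direction of the smoothed score as the smoothing
vanishes, and show that the statement is false if a finite score vector is
used in its place. For models that keep some noise, we recover the original
$\mathcal O(\delta t)$ estimate under the assumptions of its proof, and we
prove asymptotic alignment at the generated samples themselves.
\end{abstract}

\section{Introduction}

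A dynamical generative model (GM) turns noise into samples of a target
distribution by integrating a learned drift. The drift always contains
errors, and their effect is largest along the leading finite-time Lyapunov
vectors of the generating process. When these vectors are tangent to the
data manifold, a perturbed sample is still a plausible one. Why should they
be tangent? How much must one know about the dynamics to prove it?

Chandramoorthy and de Clercq \cite[Theorem~4.3]{cdc} answer by following the
score along a sample path. They derive a recursion for its components in a
moving frame, split time into two phases, and estimate the forcing term
through a Schur complement. We look only at the end of the path. An exact
model cannot leave the support, so its Jacobian has no component in a
direction that leaves the support, and the score points along such a
direction. Both facts are known in other contexts
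(section~\ref{sec:related}). We prove them from scratch and observe that
they suffice. Our contributions are the following.

\textbf{Alignment from exactness.} Every exact $C^1$ model is aligned
(Theorem~\ref{thm:main}). The proof takes two paragraphs. It needs no
compression, no second derivatives, no manifold structure and none of the
three conditions of \cite{cdc}.

\textbf{Meaning of the statement.} The theorem in \cite{cdc} is partly
informal. Its informal hypotheses do not affect us, since we discard them,
but the score on the boundary has to be defined
(Definition~\ref{def:align}). If it is read as a finite vector, the printed
hypotheses do not imply the conclusion (section~\ref{sec:examples}). We make
no claim to prove that reading.

\textbf{Models that keep some noise.} The argument in \cite{cdc} ends with
an $\mathcal O(\delta t)$ bound, under assumptions added along the way. We
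obtain this bound by one differentiation (Proposition~\ref{prop:dt}). We also
show that our endpoint argument survives early stopping
(Proposition~\ref{prop:early}). Theorem~\ref{thm:main} uses neither result.

\section{Preliminaries: generative models as dynamical systems}

We keep the notation of \cite{cdc}. The target $\pd$ is a probability
measure with compact support $M\subset\RR^D$. Its boundary $\partial M$ is
taken in $\RR^D$, so $\partial M=M$ for a manifold of dimension less than
$D$. The source is a probability density $\rho_0$ with support $S$. A GM is
a composition of $C^1$ maps of $\RR^D$,
\[
F^\tau=F_{\tau-1}\circ\cdots\circ F_0,\qquad F_t(x)=x+\delta t\,v_t(x),
\]
with sample paths $x_t=F^t(x_0)$. It is \emph{exact} if
$F^\tau_\sharp\rho_0=\pd$. We write $|\cdot|$ for the Euclidean norm and
$\|\cdot\|$ for the operator norm.

A path is \emph{regular} if $x_0$ is a Lebesgue density point of $S$. Every
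path is regular when $S=\RR^D$, as for Gaussians and their mixtures. For any
source, almost every path is regular by the Lebesgue density theorem.

\textbf{Leading Lyapunov subspaces.} Two constructions of the subspace
$E^d_\tau$ at $x_\tau$ appear in \cite{cdc}. One takes the top $d$
eigenvectors of $dF^\tau(dF^\tau)^\top$. The other transports an orthonormal
$d$-frame by the QR iteration $dF_t\,E^d_t=E^d_{t+1}R_t$. We use the same
symbol for a frame and its span, and write $P_t$ for the orthogonal
projection onto $E^d_t$. As in \cite{cdc}, whose proof inverts the $R_t$, we
consider $E^d_\tau$ only where it is nondegenerate: the $d$ eigenvalues are
positive, or the $R_t$ are invertible. With either construction,
\begin{equation}\label{eq:range}
E^d_\tau\subset\operatorname{range}dF^\tau(x_0).
\end{equation}

\textbf{The target score.} A target need not have a density, and a density
need not have a logarithmic gradient on $\partial M$. Following
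\cite[Appendix~A]{cdc}, we smooth the target. Let
$p^\sigma=\pd*N(0,\sigma^2\Id)$ and $s^\sigma=\nabla\log p^\sigma$.
Differentiation under the integral gives Tweedie's formula,
\begin{equation}\label{eq:tweedie}
\sigma^2s^\sigma(y)=
\frac{\int (x'-y)\,e^{-|x'-y|^2/2\sigma^2}\,\pd(dx')}
     {\int e^{-|x'-y|^2/2\sigma^2}\,\pd(dx')}.
\end{equation}

\section{Why exactness forces alignment}
\label{sec:main}

In \cite[Definition~4.2]{cdc}, alignment means that $E^d_\tau$ is orthogonal
to the target score on $\partial M$. That paper pictures the score there as
a field pointing into the support, and its experiments measure alignment
with the normalized score. We make this precise as follows. Say that a point
$y\notin M$ \emph{faces} $x$ if $x$ is the unique point of $M$ nearest to
$y$.

\begin{definition}\label{def:align}
A GM is \emph{aligned} along a path ending at $x\in\partial M$ if, for every
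$y$ facing $x$, the score direction
$\lim_{\sigma\to0}s^\sigma(y)/|s^\sigma(y)|$ exists and is orthogonal to
$E^d_\tau$.
\end{definition}

\textbf{The original conditions.} Let $v_{t,d}$ and $v_{t,d\perp}$ be the
components of $v_t$ along and across $E^d_t$. Let $\nabla_{t,d}$ and
$\nabla_{t,d\perp}$ be the corresponding derivatives, and put
$\alpha_t=\|R_t\|_\infty$. Theorem~4.3 of \cite{cdc} asserts alignment when
$M$ is a $d$-dimensional manifold, the model is exact and compressive, and
there are $\delta\in(0,1)$ and $t^*$ such that, for the steps $t\ge t^*$,
\begin{enumerate}
\item[(i)] $\prod_{n\ge t}\alpha_n\ge(1+\delta)^{\tau-t}$;
\item[(ii)] $\|(\Id+\delta t\,\nabla_{t,d}v_{t,d})^{-1}
\nabla^2_{t,d}v_{t,d}\|_\infty\le\delta^{1/(t-\tau)}$;
\item[(iii)] $\nabla_{t,d\perp}v_{t,d}\approx0$ and
$\nabla_{t,d}v_{t,d\perp}\approx0$.
\end{enumerate}
Of these hypotheses we keep only exactness.

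\begin{theorem}[Alignment of exact generative models]\label{thm:main}
For any compactly supported target and any $d\le D$, an exact GM is aligned
along every regular path that ends on $\partial M$.
\end{theorem}

\begin{proof}
Let $y$ face $x=F^\tau(x_0)$. By exactness the closed set
$(F^\tau)^{-1}(M)$ has $\rho_0$-measure one, so it contains $S$. Thus $x_0$
minimizes $g(z)=\frac12|F^\tau(z)-y|^2$ over $S$, and
\begin{equation}\label{eq:fermat}
0=\nabla g(x_0)=dF^\tau(x_0)^\top(x-y).
\end{equation}
Indeed, a nonzero gradient would give $g<g(x_0)$ on a small open cone with
vertex $x_0$. This cone would miss $S$, which is impossible at a density
point. By \eqref{eq:range} and \eqref{eq:fermat}, the nonzero vector $x-y$
is orthogonal to $E^d_\tau$.

It remains to see that $\sigma^2s^\sigma(y)\to x-y$. Let $r=|x-y|$ and let
$V$ be an open ball about $x$. By compactness there is $\gamma>0$ with
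$|x'-y|^2\ge r^2+2\gamma$ on $M\setminus V$. The open set
$W=\{x':|x'-y|^2<r^2+\gamma\}$ contains $x\in M$, so $\pd(W)>0$. In the
average \eqref{eq:tweedie}, the set $M\setminus V$ therefore has weight at
most $e^{-\gamma/2\sigma^2}/\pd(W)$, which tends to $0$. Since $M$ is
bounded and $V$ is arbitrary, the average tends to $x-y$.
\end{proof}

\textbf{Consequence for tangent spaces.} The form of alignment that
\cite[Proposition~4.1]{cdc} uses to predict the support is
$E^d_\tau=T_x\partial M$. This follows too. It gives orthogonality under
\emph{any} convention that makes the score normal to $\partial M$, as
\cite[section~4]{cdc} assumes it to be.

\begin{corollary}\label{cor:tangent}
Let $M$ be a compact $C^2$ submanifold of dimension $d<D$, or a compact
region with $C^2$ boundary and $d=D-1$. For an exact GM,
$E^d_\tau=T_x\partial M$ along every regular path ending at
$x\in\partial M$.
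\end{corollary}

\begin{proof}
Let $n$ be a unit normal to $\partial M$ at $x$, pointing outward if $M$ is
a region. Taylor's formula in finitely many charts gives a constant
$C=C(M)$ with
\begin{equation}\label{eq:chord}
n\cdot(x'-x)\le C|x'-x|^2\qquad\text{for all }x'\in M.
\end{equation}
For $y=x+rn$ we get $|x'-y|^2\ge r^2+(1-2rC)|x'-x|^2$, so $y$ faces $x$ when
$r>0$ is small. By \eqref{eq:fermat}, $n\perp E^d_\tau$. Hence
$E^d_\tau\subset T_x\partial M$, and the dimensions agree.
\end{proof}

If instead $M$ is a region with $C^2$ boundary and $d=D$, then
$E^d_\tau=\RR^D$. The theorem then says that no regular path with invertible
Jacobian ends on $\partial M$.

\begin{remark}[Inexact and stochastic models]
Exactness was used only through $F^\tau(S)\subset M$. The results therefore
hold for every $C^1$ model whose samples lie in $M$, however wrong their
distribution. They also hold for random $C^1$ maps $F^{\tau,\Xi}$ whose
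noise $\Xi$ is independent of $X_0\sim\rho_0$. If $F^{\tau,\Xi}(X_0)\in M$
almost surely, then Fubini's theorem and continuity give
$F^{\tau,\Xi}(S)\subset M$ for almost every $\Xi$.
\end{remark}

\section{Alignment before the noise is removed}
\label{sec:noise}

A model made of diffeomorphisms has a density $\rho_t$ at every time. It
cannot be exact for a singular target, and in that case
\cite[Appendix~A]{cdc} takes $\rho_\tau$ to be $p^\sigma$. One may then ask
about the finite vector $s_\tau=\nabla\log\rho_\tau$. Conditions (i)--(iii)
alone do not constrain it (Example~\ref{ex:scalar}), and we give two ways to
supplement them.

\textbf{The original estimate.} The proof in \cite{cdc} makes two further
assumptions: that $P_0s_0=0$, and that
\begin{equation}\label{eq:early}
\big|\nabla\log|\det dF_t|\big|\le c\,\delta t\qquad\text{for }t<t^*.
\end{equation}
It uses (i) as a bound on $a_t=\|(R_{\tau-1}\cdots R_t)^{-1}\|$, and it uses
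(iii) to discard mixed second derivatives \cite[Appendix~E]{cdc}. We state
the conditions in the form in which they are used. At $x_t$, take fixed
orthonormal coordinates adapted to $E^d_t\oplus E^{d\perp}_t$, and put
$A_t=\Id+\delta t\,\nabla_{t,d}v_{t,d}$. For $t^*\le t<\tau$, assume that at
$x_t$:
\begin{enumerate}
\item[(i$'$)] $a_t\le c_1(1+\delta)^{t-\tau}$;
\item[(ii$'$)] $\|A_t^{-1}\partial_e\nabla_{t,d}v_{t,d}\|\le1/\delta$ for
unit $e\in E^d_t$ (note that $\delta^{1/(t-\tau)}\le1/\delta$);
\item[(iii$'$)] both cross derivatives, and their derivatives along unit
vectors, have norm at most $\eta$.
\end{enumerate}

\begin{proposition}[Size of the score along $E^d_\tau$]\label{prop:dt}
Let the $F_t$ be $C^2$ diffeomorphisms, let $\rho_0$ be positive and $C^1$,
and let $E^d_t$ come from the QR iteration. Suppose that \eqref{eq:early}
and \textup{(i$'$)--(iii$'$)} hold along a path. Put
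$b=\max_t\|dF_t(x_t)^{-1}\|$ and
$\kappa=d/\delta+Db\eta\,(3+\delta t/\delta)$. Then
\[
|P_\tau s_\tau(x_\tau)|\le a_0|P_0s_0(x_0)|
+\delta t\,\Big(c\sum_{t<t^*}a_t+\frac{c_1\kappa}{\delta}\Big).
\]
\end{proposition}

When $P_0s_0=0$ this is the $\mathcal O(\delta t)$ bound of \cite{cdc},
whose constant also depends on $t^*$ and on the total compression.

\begin{proof}
Take a unit vector $u_\tau\in E^d_\tau$ and pull it back along the path to
$u_t\in E^d_t$, so that $|u_t|\le a_t$. Differentiating
$\log\rho_\tau\circ F^\tau=\log\rho_0-\sum_t\log|\det dF_t|\circ F^t$ along
$u_0$ gives
\begin{equation}\label{eq:once}
s_\tau\cdot u_\tau=s_0\cdot u_0-\sum_{t<\tau}\partial_{u_t}\log|\det dF_t|.
\end{equation}
A term with $t<t^*$ has size at most $c\,\delta t\,a_t$. For $t\ge t^*$ and
unit $e\in E^d_t$, let $H=\partial_e\,dv_t$, with blocks $H_{ij}$, and let
$G=A_t^{-1}H_{11}$. Then
\[
H=dF_t\begin{bmatrix}G&0\\0&0\end{bmatrix}
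+\begin{bmatrix}0&H_{12}\\
H_{21}-\delta t\,(\nabla_{t,d}v_{t,d\perp})G&H_{22}\end{bmatrix}.
\]
The blocks $H_{12}$, $H_{21}$ and $H_{22}$ have norm at most $\eta$. For the
last one, use $H_{22}n=(\partial_n\nabla_{t,d}v_{t,d\perp})e$ for
$n\in E^{d\perp}_t$. Since $\|G\|\le1/\delta$, Jacobi's formula gives
$\big|\partial_e\log|\det dF_t|\big|=\delta t\,|\tr(dF_t^{-1}H)|
\le\kappa\,\delta t$. Insert this in \eqref{eq:once} and use
$\sum_{t\ge t^*}a_t\le c_1/\delta$.
\end{proof}

\textbf{Early stopping.} For a Gaussian source and an independent random
frame, the assumption $P_0s_0=0$ fails almost surely. It is not needed if
one measures the angle between $s_\tau$ and $E^d_\tau$. In the next
statement, the number and size of the steps may depend on $\sigma$.

\begin{proposition}[Alignment at the generated samples]\label{prop:early}
Let $M$ be a compact $C^2$ submanifold of dimension $d<D$, possibly with an
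edge, on which $\pd$ has a continuous density. Fix $\rho_0$ and a $d$-plane
$E^d_0$. For small $\sigma>0$, let $F^\tau_\sigma$ be a $C^2$ GM carrying
$\rho_0$ to $p^\sigma$, and let $E^d_\tau=dF^\tau_\sigma E^d_0$. Suppose
that, on each compact subset of some open set of $\rho_0$-measure one,
\begin{equation}\label{eq:K}
K^{-1}\le|\partial_eF^\tau_\sigma|\le K,\qquad
|\partial_e^2F^\tau_\sigma|\le K\qquad\text{for all unit }e\in E^d_0,
\end{equation}
with $K$ depending on the subset but not on $\sigma$. If $X_0\sim\rho_0$ and
$Y=F^\tau_\sigma(X_0)$, then $|P_\tau s^\sigma(Y)|/|s^\sigma(Y)|\to0$ in
probability as $\sigma\to0$.
\end{proposition}

The proof, in Appendix~\ref{app:early}, has the same two steps as that of
Theorem~\ref{thm:main}, with a difference quotient in place of the
derivative.

\section{Related Work}
\label{sec:related}

The notion of alignment, its role in the robustness of the support, and the
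theorem treated here are due to \cite{cdc}. We know of no other proof of
that theorem. For flow matching with optimal transport couplings, Fukumizu
et al.\ \cite{fukumizu} compute the tangential and normal Lyapunov exponents
by convex analysis. Their result gives contraction rates, which ours does
not. Pidstrigach \cite{pidstrigach} and Alieva et al.\ \cite{alieva} address
the complementary question of when an inexact diffusion ends on $M$.

The closest antecedent of our first step is Proposition~2.5 of Huang et al.\
\cite{huang}, stated in a study of reward guidance. It says that the
transposed Jacobian of an exact flow map annihilates the normals of a smooth
data manifold. This is \eqref{eq:fermat} in that setting, and it gives
Corollary~\ref{cor:tangent} for submanifolds. Tangent spaces were read off
generator Jacobians earlier, for example in \cite{kumar,shao}. Phrasing the
step as a minimization removes the need for a manifold and covers boundaries
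of regions.

Our second step is Laplace's method. Stanczuk et al.\ \cite{stanczuk} showed
that the score becomes normal to a data manifold, and Permenter and Yuan
\cite{permenter} treat denoising as approximate projection. Wan et al.\
\cite{wan} prove convergence to the nearest point for general supports, by
the same splitting of the integral. Our contribution is the observation that
these two steps give the alignment theorem and make its dynamical conditions
unnecessary.

Proposition~\ref{prop:dt} is the calculation of \cite{cdc} in summed form,
with its error term made explicit; recursions of this kind also appear in
\cite{sliwiak}. The step size in Appendix~\ref{app:early} is the one from
Landau's classical inequality between a function and its first two
derivatives. Example~\ref{ex:segment} rests on the known fact that the
density on $M$ survives as a lower-order term of the smoothed score
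\cite{li}.

\section{Examples}
\label{sec:examples}

Two examples show why the statements above take the form they do. In both,
$F_t=(1+\delta)\Id$ for $1\le t<\tau$, so (i)--(iii) hold with $t^*=1$ and
the derivatives in (ii) and (iii) vanish. Put $\Lambda=(1+\delta)^{\tau-1}$.
If one also requires $\alpha_t\le1$ for all $t$, as \cite{cdc} does in
defining $\alpha_t$, take $\tau=1$. The maps do not depend on $\delta t$.

\begin{example}[The score on $M$ can be tangent]\label{ex:segment}
Let $\rho_0$ be the standard Gaussian on $\RR^2$, and let $\pd$ have density
$q(a)=e^a/(e-1)$ on $M=[0,1]\times\{0\}$. The increasing map $T$ carrying
$N(0,1)$ to $q$ satisfies $0<T'\le(e-1)/\sqrt{2\pi}<0.7$. Set
$F_0(a,b)=(T(a)/\Lambda,0)$. The model is exact, $\|dF^\tau\|<0.7$, and
$E^1_\tau$ is the horizontal axis. Since $p^\sigma$ is a product,
\[
s^\sigma(a,b)=\big(1+o(1),\,-b/\sigma^2\big)\qquad(0<a<1,\ \sigma\to0).
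\]
For $b\ne0$ the direction becomes vertical, as Theorem~\ref{thm:main}
predicts. On $M$ itself the score tends to $(1,0)$, which spans $E^1_\tau$.
Thus the unnormalized component along $E^1_\tau$ is neither zero nor
$\mathcal O(\delta t)$.
\end{example}

\begin{example}[The conditions do not orient the frame]\label{ex:scalar}
Set $F_0=\Id/(2\Lambda)$, so that $F^\tau=\Id/2$. This invertible,
compressive model generates any given density $\rho$ from the source
$2^{-D}\rho(\cdot/2)$. Yet $E^d_\tau=E^d_0$ is arbitrary. Taking
$\rho=p^\sigma$ shows that section~\ref{sec:noise} needs hypotheses beyond
(i)--(iii). Taking $\rho$ uniform on a ball shows that
Theorem~\ref{thm:main} can fail on the null set of irregular paths, even
under (i)--(iii).
\end{example}

\section{Conclusion and limitations}

For an exact generative model, alignment is the first-order condition for
staying in the support. It depends on where the samples end, and holds
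whatever the drift does on the way. Differences in alignment between trained
models must therefore come from the ways in which they fail to be exact.

\textbf{Limitations.} Definition~\ref{def:align} is our formalization of the
boundary score, although Corollary~\ref{cor:tangent} does not depend on it.
For a lower-dimensional target, exactness forces a singular Jacobian, so
invertible samplers are covered only by section~\ref{sec:noise}, under its
additional hypotheses. We have not verified \eqref{eq:K} for trained models,
and we do not treat errors that carry samples far from $M$.

\appendix
\section{Proof of alignment under early stopping}
\label{app:early}

We prove Proposition~\ref{prop:early}. Since $Y\sim p^\sigma$, we can
enlarge the probability space and write $Y=X+\sigma\xi$, where $X\sim\pd$
and $\xi\sim N(0,\Id)$ are independent. Let $N_x$ be the orthogonal
projection onto $(T_xM)^\perp$. We write $\mathcal O_P(h)$ for a quantity
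whose ratio to $h$ is bounded in probability as $\sigma\to0$.

\textbf{The subspace is nearly tangent.} Fix a unit vector $e\in E^d_0$, put
$h=\sqrt\sigma$, and let $Y'=F^\tau_\sigma(X_0+he)$. Translation is
continuous in $L^1$, so the law of $X_0+he$ tends to $\rho_0$ in total
variation. Hence the total variation distance between the law of $Y'$ and
$p^\sigma$ tends to $0$. A point $X'\in M$ nearest to $Y'$ therefore
satisfies $Y'-X'=\mathcal O_P(h^2)$, and so does $Y-X$. Taylor's formula and
\eqref{eq:K} now give
\[
X'-X=h\,\partial_eF^\tau_\sigma(X_0)+\mathcal O_P(h^2)=\mathcal O_P(h).
\]
By \eqref{eq:chord}, $|N_X(X'-X)|\le C|X'-X|^2=\mathcal O_P(h^2)$. Thus
$N_X\partial_eF^\tau_\sigma(X_0)=\mathcal O_P(h)$. Applying this to a basis
of $E^d_0$ and using the lower bound in \eqref{eq:K}, we obtain
\begin{equation}\label{eq:angle}
\|P_\tau N_X\|=\|N_XP_\tau\|=\mathcal O_P(\sqrt\sigma).
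\end{equation}

\textbf{The score is nearly normal.} Let $q$ be the density of $\pd$ on $M$.
Fix $\xi\in\RR^D$ and a point $x$ off the edge of $M$ with $q(x)>0$; such
points have $\pd$-measure one. With $w=(x'-x)/\sigma$, formula
\eqref{eq:tweedie} reads
\[
\sigma s^\sigma(x+\sigma\xi)=
\frac{\int(w-\xi)\,e^{-|w-\xi|^2/2}\,\sigma^{-d}\pd(dx')}
     {\int e^{-|w-\xi|^2/2}\,\sigma^{-d}\pd(dx')}.
\]
Outside a fixed neighborhood of $x$, the contribution to both integrals is
exponentially small. Near $x$, write $M$ as a graph
$x'=x+\sigma z+\psi(\sigma z)$, where $z\in T_xM$ and $\psi$ takes normal
values, with $\psi(0)=0$ and $d\psi(0)=0$. Then $w\to z$ and $|w|\ge|z|$.
The measure $\sigma^{-d}\pd(dx')$ has a uniformly bounded density in $z$
that tends to $q(x)$. Both integrands are thus dominated by a multiple of
$e^{-|z|^2/4}$, and
\[
\sigma s^\sigma(x+\sigma\xi)\longrightarrow
\frac{\int_{T_xM}(z-\xi)\,e^{-|z-\xi|^2/2}\,dz}
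     {\int_{T_xM}e^{-|z-\xi|^2/2}\,dz}=-N_x\xi.
\]
The law of $(X,\xi)$ does not depend on $\sigma$, so
$\sigma s^\sigma(Y)+N_X\xi\to0$ in probability. By \eqref{eq:angle},
$\sigma|P_\tau s^\sigma(Y)|\to0$ in probability. Meanwhile
$\sigma^2|s^\sigma(Y)|^2$ converges in law to a $\chi^2_{D-d}$ variable,
which is almost surely positive. The proposition follows. \qed

\end{document}
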